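\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{problem}{Problem}
\newtheorem{thm}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{exmp}{Example}
\newtheorem{lem}{Lemma}

\newcommand{\hc}{\textsc{HexCover}}
\newcommand{\hct}{\textsc{HexCoverTour}}
\newcommand{\SHC}{S_{\mathrm{HC}}}
\newcommand{\THC}{T_{\mathrm{HC}}}
\DeclareMathOperator{\len}{len}
\DeclareMathOperator{\diam}{diam}

\title{A Coloring Proof of the Approximation Guarantees\\ for Robot Tours in Random Fields}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dutta, Wilde, Tokekar, and Smith gave approximation guarantees for mapping a random field to a prescribed accuracy from samples on a hexagonal lattice, one for the number of samples and one for the tour length. We derive both from a single application of the pigeonhole principle, without computing any areas. The sample placement guarantee follows with a weaker hypothesis on the environment. The tour guarantee follows with half the original ratio wherever the original proof is valid. We also show by example that the tour guarantee is false if very short optimal tours are not excluded.
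\end{abstract}

\section{Introduction}
A robot that surveys soil or water pays for every sample it takes and every meter it travels. Nearby values of the surveyed quantity are correlated, so a finite set of samples can support an accurate map of the whole region. A regular pattern of samples is easy to deploy, and one would like to know how much more it costs than the best possible plan.

We work in the setting of Dutta, Wilde, Tokekar, and Smith \cite{dutta}, where the estimation error of a stationary Gaussian field must be small throughout a convex environment. Two radii govern this constraint. A sample within $r_{\min}$ of a point is sufficient to estimate the field there, and a sample within $r_{\max}$ is necessary. Their algorithm \hc{} samples at the centers of a hexagonal tiling, and \hct{} joins these centers by Christofides' algorithm. Theorems 1 and 2 of \cite{dutta} state the respective approximation ratios
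\begin{equation}\label{eq:old}
3\,\frac{r_{\max}^2}{r_{\min}^2}+\epsilon
\qquad\text{and}\qquad
70.2\,\frac{r_{\max}}{r_{\min}}+\epsilon .
\end{equation}
Each is obtained by comparing both the output and the optimum with the area of the environment.

Our approach is to find the lower bound on the optimum inside the output itself. We color the centers periodically so that centers of the same color are far apart. The largest color class contains a known fraction of the output, and every feasible solution must serve the members of this class separately.

\emph{Related Work:}
The closest work is \cite{dutta}, which contains the only earlier proof of \eqref{eq:old} known to us. It builds on Suryan and Tokekar \cite{suryan}, who introduced the two radii and bounded the optimum from below by a family of disjoint disks of radius $r_{\max}$. We use the same kind of lower bound, but take the disks from a color class instead of choosing them greedily. More recent work \cite{jakkala1,jakkala2} treats non-stationary fields by greedy set cover on a finite set of candidate locations. Its guarantees concern different algorithms.

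The colorings we use are classical. They are frequency reuse patterns from cellular networks \cite{macdonald}. Bounding a tour from below by separated disks that it must visit is standard for the traveling salesman problem with neighborhoods \cite{dumitrescu}, and tours through a covering grid are standard in lawn mowing \cite{arkin}. We prove what we need of these ideas. The only outside result we use is the guarantee of Christofides' algorithm.

\emph{Contributions:}
First, we show that one coloring lemma (Lemma~\ref{lem:color}) replaces all the area estimates in \cite{dutta} and yields both ratios in \eqref{eq:old} with $\epsilon=0$. Second, we correct the statement of the tour guarantee. It fails without a lower bound on the optimal length (Example~\ref{ex:short}), and its original proof needs that length to exceed $4r_{\max}$. We prove it whenever the optimal length is at least $r_{\max}/2$, and we replace $70.2$ by $35.1$ when that length is at least $r_{\max}$.

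\section{Preliminaries}
We write $\rho$ for the Euclidean distance on $\mathbb{R}^2$ and $B(x,s)$ for the closed disk with center $x$ and radius $s$.

\subsection{Covering \& Packing}
\begin{definition}
A finite set is an \emph{$s$-packing} if its points are pairwise more than $s$ apart. A finite set $S\subset D$ is an \emph{$s$-covering} of $D$ if every point of $D$ is within distance $s$ of a point of $S$.
\end{definition}

\subsection{The Hexagonal Lattice}
The centers of a tiling by regular hexagons of edge length $r$ are the points $o+iu+jv$ with $i,j\in\mathbb{Z}$, where $u$ and $v$ have length $\sqrt3\,r$ and meet at $60^\circ$. If the coordinates $(i,j)$ of two centers $p,q$ differ by $(a,b)$, then
\begin{equation}\label{eq:norm}
\rho(p,q)^2=3r^2\,(a^2+ab+b^2).
\end{equation}

\subsection{The Metric Traveling Salesman Problem}
A tour $T$ is a cyclic ordering of a finite set of points, and $\len(T)$ is the length of the resulting closed polygon. A tour with one vertex has length zero. We also write $T$ for the vertex set. Christofides' algorithm runs in polynomial time and returns a tour of a given set whose length is at most $3/2$ times the minimum \cite{korte}.

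\section{Problem Formulation}
We recall the model of \cite{dutta}. The environment $D\subset\mathbb{R}^2$ is compact and convex with non-empty interior. It carries a zero-mean Gaussian field $Z$ whose covariance at distance $t$ is $\phi(t)=\sigma_0^2e^{-t^2/(2L^2)}$. Each measurement has independent Gaussian noise of variance $\sigma^2>0$. The least mean squared error of a linear estimator of $Z(x)$ from measurements on a finite set $S$ is
\begin{equation}\label{eq:error}
f_x(S)=\sigma_0^2-\boldsymbol{b}^{\top}C^{-1}\boldsymbol{b},
\end{equation}
where $\boldsymbol{b}=[\phi(\rho(x,y))]_{y\in S}$ and $C=[\phi(\rho(y,z))]_{y,z\in S}+\sigma^2I$.

\begin{assumption}[Effective Range, \cite{dutta}]\label{as:range}
Correlations beyond the distance $r_{\max}=\sqrt6\,L$ are neglected. Thus $f_x(S)=\sigma_0^2$ if no point of $S$ is within $r_{\max}$ of $x$.
\end{assumption}

This is a modeling convention, and we use only its second sentence. It becomes exact if the estimator at $x$ discards all measurements farther away than $r_{\max}$.

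Fix a tolerance $\Delta<\sigma_0^2$. A finite set $S\subset D$ is \emph{feasible} if $f_x(S)\le\Delta$ for all $x\in D$. A tour is feasible if its vertex set is.

\begin{problem}[Sample Placement]
Minimize $|S|$ over feasible sets $S$.
\end{problem}

\begin{problem}[Shortest Tour]
Minimize $\len(T)$ over feasible tours $T$.
\end{problem}

Let $S^*$ be a smallest feasible set, and let $\ell^*$ be the infimum of the lengths of feasible tours.

\section{Solution Approach}
We analyze the algorithms of \cite{dutta} without modification. Put
\begin{equation}\label{eq:rmin}
r_{\min}:=L\sqrt{-\log\frac{(\sigma_0^2-\Delta)(\sigma_0^2+\sigma^2)}{\sigma_0^4}},
\end{equation}
and let $\Lambda$ be the set of centers of a hexagonal tiling of edge length $r_{\min}$. \hc{} returns $\SHC=\Lambda\cap D$, and \hct{} returns the Christofides tour $\THC$ of $\SHC$.

\begin{assumption}[Boundary Conditions, \cite{dutta}]\label{as:boundary}
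The set $\SHC$ is an $r_{\min}$-covering of $D$. This holds, in particular, if the hexagons centered on $\SHC$ cover $D$.
\end{assumption}

We keep both assumptions throughout. We also take $0<r_{\min}\le r_{\max}$, which is implicit in \cite{dutta}. The first inequality is needed for the tiling to exist. For the second, the analysis in \cite[Lemma~4]{dutta} has $D$ contain a disk of radius nearly $\sqrt3\,r_{\min}$, and hence a corner of a hexagon. That corner is at least $r_{\min}$ from every center, so $\SHC$ would be infeasible if $r_{\min}>r_{\max}$.

Section~\ref{sec:counter} explains why the tour guarantee needs one more hypothesis. The proofs, in Sections~\ref{sec:hc} and~\ref{sec:hct}, do not depend on that discussion.

\subsection{Disproving the Unrestricted Tour Guarantee}\label{sec:counter}
The proof of \cite[Lemma~9]{dutta} selects a maximal $2r_{\max}$-packing $T'$ among the vertices of an optimal tour and uses $\len(T')\ge 2r_{\max}|T'|$. This inequality holds only if $|T'|\ge2$, and then $\ell^*>4r_{\max}$. No argument can cover all the remaining instances, because two nearby samples can serve a much larger region than one.

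\begin{exmp}\label{ex:short}
Let $\sigma_0=\sigma=L=1$ and fix an integer $m\ge2$. Take $\Delta=1-\frac12e^{-1/(12m^2)}>\frac12$, so that the lattice spacing is $\sqrt3\,r_{\min}=1/(2m)$. Put the origin at a point of $\Lambda$, and let $D$ be the regular hexagon with vertices $\pm mu$, $\pm mv$, $\pm m(u-v)$. It has circumradius $1/2$, so no correlation in $D$ is neglected. It is a union of lattice triangles of circumradius $r_{\min}$, so Assumption~\ref{as:boundary} holds. It also contains $B(0,\sqrt3\,r_{\min})$.

As $y\to0$, formula \eqref{eq:error} gives, uniformly for $x\in D$,
\[
f_x(\{0,y\})\to1-\tfrac23e^{-\rho(x,0)^2}\le1-\tfrac23e^{-1/4}<\tfrac12 .
\]
The tour on $\{0,y\}$ is therefore feasible for all small $y\neq0$, and $\ell^*=0$. On the other hand, $\THC$ has $3m^2+3m+1$ edges, each of length at least $1/(2m)$. Hence
\begin{equation}\label{eq:example}
\len(\THC)>\frac{3m}{2}>\frac1{14}\,\frac{r_{\max}^2}{r_{\min}},
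\end{equation}
and \hct{} has no finite ratio on this instance.
\end{exmp}

\subsection{\hc}\label{sec:hc}
The field enters the proofs only through the following reduction. It is taken from \cite{dutta,suryan}, and we include its proof.

\begin{lem}[Feasibility]\label{lem:feasible}
Every $r_{\min}$-covering of $D$ is feasible, and every feasible set is an $r_{\max}$-covering of $D$.
\end{lem}
\begin{proof}
Suppose $y\in S$ is within $r_{\min}$ of $x$. An estimator may ignore all the other measurements, so \eqref{eq:error} and \eqref{eq:rmin} give
\[
f_x(S)\le f_x(\{y\})=\sigma_0^2-\frac{\sigma_0^4\,e^{-\rho(x,y)^2/L^2}}{\sigma_0^2+\sigma^2}\le\Delta .
\]
If no point of $S$ is within $r_{\max}$ of $x$, then $f_x(S)=\sigma_0^2>\Delta$ by Assumption~\ref{as:range}.
\end{proof}

The next lemma is the main step for both theorems.

\begin{lem}[Coloring]\label{lem:color}
For every $s\ge r_{\min}$, there is a $2s$-packing $P\subset\SHC$ with
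\[
|\SHC|\le 3\,\frac{s^2}{r_{\min}^2}\,|P| .
\]
\end{lem}
\begin{proof}
In the list $3,4,9,16,25,\dots$, consisting of $3$ and the squares $k^2$ with $k\ge2$, let $N$ be the last term that is at most $3s^2/r_{\min}^2$. The next term exceeds $3s^2/r_{\min}^2$ and is at most $9N/4$, so $3Nr_{\min}^2>4s^2$.

Color $\Lambda$ with $N$ colors by giving the center $(i,j)$ the color
\[
\begin{cases}
(i-j)\bmod 3 & \text{if } N=3,\\
(i\bmod k,\; j\bmod k) & \text{if } N=k^2.
\end{cases}
\]
If two distinct centers of the same color differ by $(a,b)$, then $a^2+ab+b^2=(a-b)^2+3ab$ is a positive multiple of $N$. By \eqref{eq:norm}, their squared distance is at least $3Nr_{\min}^2>4s^2$. So the largest color class $P$ of $\SHC$ is a $2s$-packing, and $|\SHC|\le N|P|$.
\end{proof}

\begin{thm}\label{thm:hc}
The set $\SHC$ is feasible, and
\[
|\SHC|\le3\,\frac{r_{\max}^2}{r_{\min}^2}\,|S^*| .
\]
\end{thm}
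\begin{proof}
Feasibility follows from Assumption~\ref{as:boundary} and Lemma~\ref{lem:feasible}. Take $P$ from Lemma~\ref{lem:color} with $s=r_{\max}$. The disks $B(p,r_{\max})$ with $p\in P$ are disjoint, and each contains a point of $S^*$ by Lemma~\ref{lem:feasible}. Hence $|P|\le|S^*|$.
\end{proof}

\subsection{\hct}\label{sec:hct}
For tours we apply the same lemma with a larger $s$. This leaves gaps between the disks, and the robot must cross them.

\begin{thm}\label{thm:hct}
The tour $\THC$ is feasible, and
\begin{equation}\label{eq:tour}
\len(\THC)\le35.1\,\frac{r_{\max}}{r_{\min}}\,\max\{\ell^*,r_{\max}\}.
\end{equation}
In particular, \hct{} has approximation ratio $70.2\,r_{\max}/r_{\min}$ if $\ell^*\ge r_{\max}/2$, and $35.1\,r_{\max}/r_{\min}$ if $\ell^*\ge r_{\max}$.
\end{thm}
\begin{proof}
The vertex set $\SHC$ is feasible by Theorem~\ref{thm:hc}. Join two points of $\SHC$ if their closed disks of radius $r_{\min}$ meet. This graph is connected, since these finitely many closed disks cover the connected set $D$ and each of them meets $D$. Every edge has length at most $2r_{\min}$, and hence exactly $\sqrt3\,r_{\min}$ by \eqref{eq:norm}. Walking around a spanning tree and skipping repeated vertices gives a tour of length at most $2\sqrt3\,r_{\min}|\SHC|$.

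Take $P$ from Lemma~\ref{lem:color} with $s=\frac32r_{\max}$. With Christofides' factor of $3/2$, we obtain
\begin{equation}\label{eq:upper}
\len(\THC)\le3\sqrt3\,r_{\min}|\SHC|\le\frac{81\sqrt3}{4}\,\frac{r_{\max}^2}{r_{\min}}\,|P| .
\end{equation}

By Lemma~\ref{lem:feasible}, any feasible tour has a vertex in each disk $B(p,r_{\max})$ with $p\in P$. Choose one in each. Since $P$ is a $3r_{\max}$-packing, the chosen vertices are pairwise more than $r_{\max}$ apart. If $|P|\ge2$, they cut the tour into $|P|$ arcs, each longer than $r_{\max}$, so $\ell^*\ge r_{\max}|P|$. Allowing for $|P|=1$, we have
\[
r_{\max}|P|\le\max\{\ell^*,r_{\max}\}.
\]
Substituting into \eqref{eq:upper} proves \eqref{eq:tour}, as $81\sqrt3/4<35.1$.
\end{proof}

The conditions on $\ell^*$ can be ensured from the input. A feasible tour passes within $r_{\max}$ of both ends of a diameter of $D$, so $\ell^*\ge2(\diam(D)-2r_{\max})$. Thus the constant $70.2$ applies if $\diam(D)\ge\frac94r_{\max}$, and $35.1$ applies if $\diam(D)\ge\frac52r_{\max}$. When $\ell^*<r_{\max}$, the bound \eqref{eq:tour} reads $35.1\,r_{\max}^2/r_{\min}$, and \eqref{eq:example} shows that this is best possible up to a constant factor.

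\section{Comparison with the Original Analysis}
The proofs in \cite{dutta} rest on eight lemmas, numbered 2 to 9 there. We keep the reduction to coverings (their Lemmas 2 and 5) and the edge doubling in their Lemma~7, for which we supply the connectivity argument. We also keep the idea, from their Lemma~9, of measuring a tour by its well-separated vertices. Our Lemma~\ref{lem:color} replaces all the other steps:
\begin{itemize}
\item the area bound for a Minkowski sum (their Lemma~3);
\item the count of samples by a disk packing, with its parameters $\delta$ and $\epsilon$ (their Lemma~4);
\item the area bound on $|S^*|$ (their Lemma~6);
\item the passage from a maximal packing to a covering (their Lemma~8);
\item the area bound on that covering (in their Lemma~9).
\end{itemize}

The shorter proof also asks less of the environment. It does not need $D$ to contain a disk of any given radius, and it uses convexity only to know that $D$ is connected in Theorem~\ref{thm:hct}. In exchange, it uses the fact that the samples lie on a lattice, whereas the original count uses only their spacing.

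\section{Conclusions \& Future Directions}
Both guarantees for hexagonal sampling follow from choosing the largest class of a periodic coloring. This proves the sample placement theorem of \cite{dutta} in full. It proves the tour theorem on a strictly larger range of instances than the original argument, and Example~\ref{ex:short} shows that some restriction is unavoidable. We have retained the two assumptions of \cite{dutta}. Removing the effective range would call for a different lower bound, since under the exact covariance a distant sample still carries information.

\end{document}
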